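\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Threshold Structure of Finite Time Encryption Schedules with Known Eavesdropper State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the finite horizon encryption scheduling problem of Huang, Leong, Quevedo and Shi. A sensor sends steady state Kalman estimates, plain or encrypted, and these reach a remote estimator and an eavesdropper over independent memoryless channels. The main theorem of that work states that, when the eavesdropper's error covariance is known, an optimal schedule is a threshold rule in each of the two error covariances. We give a short, self-contained proof for all parameter values. It consists of one induction on three inequalities for the increments of the value function. The earlier argument relies on an auxiliary claim which we show to be false. We also show that the companion threshold statement, for an unknown eavesdropper covariance, fails for some systems with a positive encryption cost.
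\end{abstract}

\section{Introduction}
In a cyber-physical system, state estimates often travel over wireless links on which others can listen. Encryption makes a packet less likely to be read by an eavesdropper. It also consumes resources and makes the packet less likely to reach the legitimate receiver. A scheduler must therefore choose which packets to encrypt, and its rule is much easier to compute and store if it is described by thresholds.

Leong et al. \cite{leong} studied a sensor that can withhold packets. Huang et al. \cite{huang} replaced withholding by a general encryption action with an operation cost. They stated that the optimal schedule has a threshold in both error covariances when the eavesdropper's covariance is known \cite[Theorem 3]{huang}, and in the remote estimator's covariance when it is unknown \cite[Theorem 5]{huang}. For the known case, both papers use one induction for each threshold. The first expands a signed combination of four Bellman minima, and the details of the second are omitted. These are the only arguments for the theorem that we know. Variants with noise injection \cite{wang} and with an operation constraint \cite{huang2} appeared later; we have not compared their proofs with ours.

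There is also a general method for such results, which is to find a class of functions preserved by the Bellman operator \cite{puterman,koole}. A common ingredient is the observation of Topkis \cite{topkis} that partial minimization preserves submodularity. In remote estimation, Ren et al. \cite{ren} propagated monotonicity and submodularity to find the structure of optimal attacks on several systems. Soleymani et al. \cite{soleymani} obtained a switching curve for a different problem with two ages by comparing increments of the value function.

We follow this method. The ingredient that we add is a lower bound on one increment of the value function by a fixed multiple of another. Together with monotonicity and supermodularity, it is preserved by the Bellman operator (Theorem \ref{step}), and both thresholds of \cite[Theorem 3]{huang} follow at once (Theorem \ref{main}). The proof needs two one-line identities and a comparison of two cases. It uses no result of \cite{huang} or \cite{leong}. It also closes a gap, since the statement on which those papers induct is false. Separately, we show that \cite[Theorem 5]{huang} does not hold for all systems (Theorem \ref{counter}). That counterexample plays no part in the proof of Theorem \ref{main}.

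The rest of the paper is arranged as follows. Section \ref{s2} recalls the model. Section \ref{s3} gives the results for known and unknown eavesdropper state. Section \ref{s4} works out an example that exhibits the gap in the earlier argument, and Section \ref{s5} concludes.

\textit{Notation:} We write $\mathbb N=\{0,1,\ldots\}$. The transpose and trace of $X$ are $X'$ and $\tr X$, and $X\le Y$ means that $Y-X$ is positive semidefinite. The $i$th iterate of a map $h$ is $h^i$, and $\mathbf 1\{\cdot\}$ is an indicator. ``Increasing'' and ``decreasing'' are meant in the weak sense.

\section{System Model and Problem Formulation}\label{s2}
\subsection{System Model}
The model is that of \cite{huang}. The process is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is observable. The sensor runs a Kalman filter in steady state, with posterior error covariance $P^*$. At time $k$ it sends its estimate in plain form ($a_k=0$) or encrypted ($a_k=1$).

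\begin{assumption}\label{ass}
The remote estimator (Bob) obtains a plain packet with probability $\lambda$ and an encrypted one with probability $\epsilon_1\lambda$. For the eavesdropper (Eve) the probabilities are $\lambda_e$ and $\epsilon_2\lambda_e$. Here $\lambda,\lambda_e,\epsilon_1,\epsilon_2\in[0,1]$. Given the action, the two outcomes are independent of each other and of the past.
\end{assumption}

Under action $a$, Bob and Eve thus miss the packet with probabilities $q_a$ and $r_a$, where
\begin{equation}\label{qr}
\begin{split}
q_0&=1-\lambda\ \le\ q_1=1-\epsilon_1\lambda,\\
r_0&=1-\lambda_e\ \le\ r_1=1-\epsilon_2\lambda_e.
\end{split}
\end{equation}
Let $h(X)=AXA'+Q$. Bob's error covariance $P_k$ is $P^*$ if he obtains packet $k$, and $h(P_{k-1})$ otherwise. Eve's covariance $P_{e,k}$ obeys the same rule with her own receptions. Both take values in $\mathbf S=\{h^i(P^*):i\in\mathbb N\}$. We call the number $i$ of steps since the last reception the \emph{age}.

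\begin{lemma}\label{order}
For all $i\in\mathbb N$, $h^i(P^*)\le h^{i+1}(P^*)$.
\end{lemma}
\begin{proof}
The measurement update obtains $P^*$ from $h(P^*)$ by subtracting a positive semidefinite matrix. Hence $P^*\le h(P^*)$, and $h$ preserves the order.
\end{proof}

\subsection{Problem of Interest}
Given a horizon $N$, a weight $\beta\in(0,1)$ and an encryption cost $\mathcal C$, the problem is
\begin{equation}\label{prob}
\min\ \sum_{k=1}^N\mathbb E\big[\beta\tr P_k-(1-\beta)\tr P_{e,k}+a_k\mathcal C\big],
\end{equation}
where $a_k$ is chosen from Bob's information at time $k-1$.

\section{Finite Time Horizon MDP Framework}\label{s3}
\subsection{Eavesdropper State Known at Remote Estimator}
If Bob knows both covariances, \eqref{prob} is a Markov decision process (MDP). We label the state $(h^i(P^*),h^j(P^*))$ by the ages $(i,j)$ and put
\[
c(i,j)=\beta\tr h^i(P^*)-(1-\beta)\tr h^j(P^*).
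\]
For $U:\mathbb N^2\to\mathbb R$ and $a\in\{0,1\}$, define
\begin{equation}\label{T}
\begin{split}
T_aU(i,j)={}&a\mathcal C+q_ar_aU(i+1,j+1)\\
&+q_a(1-r_a)U(i+1,0)\\
&+(1-q_a)r_aU(0,j+1)\\
&+(1-q_a)(1-r_a)U(0,0).
\end{split}
\end{equation}
The Bellman equation reads
\begin{equation}\label{bell}
V_{N+1}=0,\qquad V_k=\min_{a\in\{0,1\}}T_a(c+V_{k+1}).
\end{equation}
A policy that always takes a minimizing action is optimal \cite[Ch.~4]{puterman}. We let $a_k^*=1$ exactly where
\[
\phi_k\triangleq T_1(c+V_{k+1})-T_0(c+V_{k+1})
\]
is negative.

The loss from one more unit of Bob's age and the gain from one more unit of Eve's age are
\begin{align*}
\Delta_1U(i,j)&=U(i+1,j)-U(i,j),\\
\Delta_2U(i,j)&=U(i,j)-U(i,j+1).
\end{align*}
Since $0\le r_0(1-q_0)\le r_1-r_0q_0$, we can fix $\rho\in[0,1]$ with
\begin{equation}\label{rho}
r_0(1-q_0)=\rho\,(r_1-r_0q_0).
\end{equation}
Let $\mathcal K$ be the class of functions $U$ such that
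\begin{enumerate}
\item[(K1)] $\Delta_1U\ge0$;
\item[(K2)] $\Delta_1U$ is increasing in $j$ or, equivalently, $\Delta_2U$ is decreasing in $i$;
\item[(K3)] $\Delta_2U(i,j)\ge\rho\,\Delta_2U(0,j)$ for all $i,j$.
\end{enumerate}
Both forms of (K2) are the supermodularity inequality
\begin{equation}\label{sm}
U(i+1,j)+U(i,j+1)\le U(i,j)+U(i+1,j+1).
\end{equation}

The next theorem is the induction step.

\begin{theorem}\label{step}
Let $U\in\mathcal K$. Then $T_1U-T_0U$ is increasing in $i$ and decreasing in $j$, and $\min(T_0U,T_1U)\in\mathcal K$.
\end{theorem}
\begin{proof}
See Appendix \ref{a1}.
\end{proof}

\begin{theorem}[Theorem 3 of \cite{huang}]\label{main}
Suppose that Assumption \ref{ass} holds and that Bob knows Eve's covariance. For $1\le k\le N$, the optimal policy $a_k^*$ has the following form.

(1) For fixed $P_{e,k-1}$,
\[
a_k^*=1\iff P_{k-1}\le h^{m(k)}(P^*),
\]
with $m(k)$ depending on $k$ and $P_{e,k-1}$.

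(2) For fixed $P_{k-1}$,
\[
a_k^*=1\iff P_{e,k-1}\ge h^{m_e(k)}(P^*),
\]
with $m_e(k)$ depending on $k$ and $P_{k-1}$.

In both parts, the two constant rules are counted as degenerate threshold rules.
\end{theorem}
\begin{proof}
By Lemma \ref{order}, $\Delta_1c$ and $\Delta_2c$ are nonnegative. As $\Delta_2c$ does not depend on $i$, we have $c\in\mathcal K$. The class $\mathcal K$ contains $0$ and is closed under addition. Backward induction with \eqref{bell} and Theorem \ref{step} therefore shows, for every $k$, that $V_k\in\mathcal K$ and that $\phi_k$ is increasing in $i$ and decreasing in $j$.

Like the costs and the transitions, $\phi_k$ depends on the ages only through the covariances. So $\{\phi_k<0\}$ is an initial segment of the chain $\mathbf S$ in the first variable and a final segment in the second.
\end{proof}

\begin{remark}
The convention on constant rules is also needed in \cite{huang}. For instance, if $\epsilon_1=\epsilon_2=1$ and $\mathcal C>0$, encryption is never optimal.
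\end{remark}

\begin{remark}
Encryption has two opposite effects on the value of Eve's age. It helps that age to survive, but it also tends to raise Bob's age, which by (K2) makes Eve's age worth less. Condition (K3) ensures that the second effect never outweighs the first.
\end{remark}

\subsection{Eavesdropper State Unknown at Remote Estimator}
Now suppose that $P_0=P_{e,0}=P^*$ and that Bob does not observe Eve's receptions. The state at time $k$ is $(P_{k-1},\pi_{e,k-1})$, where the belief $\pi_{e,k-1}$ is the law of $P_{e,k-1}$ given the past actions. Theorem 5 of \cite{huang} asserts that part (1) above remains true with the belief held fixed. This is not so in general.

\begin{theorem}\label{counter}
There are an instance of the model with $\epsilon_1=\epsilon_2=0$ and $\mathcal C>0$, a time $k$, a belief $\pi$ and an integer $M$ such that, when Eve's state is unknown, the unique optimal action at time $k$ is $0$ at $(h^M(P^*),\pi)$ and $1$ at $(h^{M+1}(P^*),\pi)$. Both states are reached with positive probability under a suitable, not necessarily optimal, sequence of earlier actions.
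\end{theorem}
\begin{proof}
See Appendix \ref{a2}.
\end{proof}

\section{Numerical Example}\label{s4}
We return to the known case. Let
\[
p_1=q_1r_1-q_0r_0,\qquad p_2=q_1(1-r_1)-q_0(1-r_0).
\]
The induction in \cite[Appendix B]{huang} asserts that
\begin{equation}\label{old}
p_1V_k(i,j)+p_2V_k(i,j')
\end{equation}
is increasing in $i$ for all $j,j'$. Its first inequality uses one action at both $j$ and $j'$, although the optimal actions there may differ.

Take $A=C=R=1$, $Q=2$, $\beta=\lambda=1/2$, $\lambda_e=1$ and $\epsilon_1=\epsilon_2=\mathcal C=0$. Then $c(i,j)=i-j$, $p_1=1$, $p_2=-1/2$, and
\begin{align*}
V_N(i,j)&=\min\{\tfrac{i+1}2,\ i-j\},\\
V_{N-1}(i,j)&=\min\{\tfrac{3i+4}4,\ i-j+V_N(i+1,j+1)\}.
\end{align*}
This gives the following values.
\[
\begin{array}{c|cccc}
(i,j)&(1,0)&(2,0)&(1,2)&(2,2)\\\hline
V_{N-1}&7/4&5/2&-2&0\\
\phi_{N-1}&1/4&3/2&-15/4&-5/2
\end{array}
\]
The last row is monotone, as Theorem \ref{step} requires. However, with $k=N-1$, $j=0$ and $j'=2$, expression \eqref{old} falls from $11/4$ at $i=1$ to $5/2$ at $i=2$.

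By continuity, the failure persists for $\lambda_e$ slightly below $1$. It therefore also affects the proof of \cite[Theorem III.3]{leong}. The threshold property asserted there is the case $\epsilon_1=\epsilon_2=\mathcal C=0$ of Theorem \ref{main}.

\section{Conclusion}\label{s5}
In this paper, we proved both threshold properties for a known eavesdropper state by a single induction, which adds the ratio bound (K3) to monotonicity and supermodularity. For an unknown eavesdropper state, we showed that the threshold property can fail.

Our counterexample has large dimension and a positive encryption cost. We leave open whether the property holds in the unknown case for scalar systems, or when $\mathcal C=0$.

\appendices
\section{Proof of Theorem \ref{step}}\label{a1}
Write $W_a=T_aU$ and $V=\min(W_0,W_1)$. By \eqref{T},
\[
\begin{split}
\Delta_1W_a(i,j)=q_a\big[&r_a\Delta_1U(i+1,j+1)\\
&+(1-r_a)\Delta_1U(i+1,0)\big].
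\end{split}
\]
By (K1), (K2) and \eqref{qr}, \emph{$\Delta_1W_a$ is nonnegative and increasing in both $j$ and $a$.}

Next put $\xi=\Delta_2U(i+1,j+1)$ and $\eta=\Delta_2U(0,j+1)$. Then $\rho\eta\le\xi\le\eta$ by (K3) and (K2), and \eqref{T} gives
\[
\Delta_2W_a(i,j)=r_a\big[q_a\xi+(1-q_a)\eta\big].
\]
For $a=0$ this equals $r_0q_0\,\xi+(r_1-r_0q_0)\,\rho\eta$ by \eqref{rho}. The two weights are nonnegative and sum to $r_1$, so
\begin{equation}\label{chain}
r_1\rho\eta\le\Delta_2W_0(i,j)\le r_1\xi\le\Delta_2W_1(i,j)\le r_1\eta.
\end{equation}
Also $\xi$ is decreasing in $i$, and $\eta$ does not depend on $i$. Thus \emph{$\Delta_2W_a$ is decreasing in $i$ and increasing in $a$.} Since both increments are increasing in $a$, the difference $W_1-W_0$ is increasing in $i$ and decreasing in $j$.

It remains to show that $V\in\mathcal K$. If $a$ attains the minimum at a state $u$, then for every state $v$,
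\begin{equation}\label{env}
V(v)-V(u)\le W_a(v)-W_a(u).
\end{equation}
Applied at both ends of an increment, this shows that each increment of $V$ lies between the corresponding increments of $W_0$ and $W_1$. This gives (K1). With \eqref{chain} it also gives (K3):
\[
\Delta_2V(i,j)\ge\rho\,r_1\eta\ge\rho\,\Delta_2V(0,j).
\]
For (K2) we argue as in \cite{topkis}. Let $a$ and $b$ attain the minimum at $(i,j)$ and $(i+1,j+1)$, and use \eqref{env} at these two states. If $a\le b$, then
\[
\begin{split}
\Delta_1V(i,j)&\le\Delta_1W_a(i,j)\\
&\le\Delta_1W_b(i,j+1)\le\Delta_1V(i,j+1).
\end{split}
\]
If $a>b$, then
\[
\begin{split}
\Delta_2V(i+1,j)&\le\Delta_2W_b(i+1,j)\\
&\le\Delta_2W_a(i,j)\le\Delta_2V(i,j).
\end{split}
\]
Either conclusion is \eqref{sm} for $V$. \hfill$\square$

\section{Proof of Theorem \ref{counter}}\label{a2}
Take $\epsilon_1=\epsilon_2=0$, $\lambda_e=1/2$ and $\lambda=1-q$. An encrypted packet then reaches nobody, and Bob loses a plain packet with probability $q$. We first find the reversal in an auxiliary problem and then approximate that problem within the model.

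\textit{Step 1: A problem with twelve slots.}
Let $Z\subseteq\{1,\ldots,12\}$ be the set of slots in which a plain packet is sent, and put $z[s,t]=|Z\cap[s,t]|$. Let $\tau$ be the slot of Bob's first reception, with $\tau=13$ if there is none. Define
\begin{align*}
L(Z)&=128\sum_{t=4}^{12}2^{-z[1,t]}-29\,(12-|Z|),\\
G(Z)&=32\sum_{t=1}^{12}2^{-z[t-1,t]}+64\sum_{t=1}^{12}2^{-z[t-8,t]},\\
X_D&=H\max(\tau-D,0)-KL(Z)-G(Z),
\end{align*}
for $D\in\{3,4\}$. There are finitely many pairs $(\tau,Z)$. We can therefore choose $K>0$, and then $H$, so large that values of $X_D$ are ordered first by the $H$ term and next by the $K$ term, even after numbers in $[0,93]$ are added to them. The auxiliary problem is to minimize
\begin{equation}\label{aux}
\mathbb E\big[X_D+31q(\tau-1)\big]
\end{equation}
over the finitely many deterministic policies based on Bob's past receptions. We claim that for small $q>0$, every optimal policy starts with action $0$ if $D=4$ and with action $1$ if $D=3$.

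We first maximize $L$. Given $z=z[1,4]$ and $b=z[5,12]$, it is largest exactly when these $b$ slots are the last ones, and it then equals
\[
2^{7-z}(10-b-2^{-b})-29(12-z-b).
\]
Passing from $b-1$ to $b$ adds $29-2^{7-z}(1-2^{-b})$. For $z=1,2,3,4$, the unique best $b$ is thus $0,3,8,8$, with values $257$, $17$, less than $3$, and less than $16$. Consequently:
\begin{itemize}
\item subject to $z\ge1$, the maximizers of $L$ are the sets $\{s\}$ with $s\le4$, and each has $G=832$;
\item subject to $z\ge2$, they are the sets $Z_{st}=\{s,t,10,11,12\}$ with $s<t\le4$.
\end{itemize}
For the latter sets, the two terms $G_1,G_2$ of $G$ and the score $G-31(s-1)$ are as follows.
\[
\begin{array}{c|cccccc}
s,t&1,2&1,3&2,3&1,4&2,4&3,4\\\hline
G_1&264&256&264&256&256&264\\
G_2&200&208&232&220&244&272\\
\text{score}&464&464&\mathbf{465}&\mathbf{476}&469&474
\end{array}
\]

For each policy, \eqref{aux} is a polynomial in $q$. For small $q>0$, an optimal policy must minimize its constant coefficient and, subject to that, its linear coefficient. The constant coefficient is the value of $X_D$ on the run in which no plain packet is lost. Its minimum $c_0=-257K-832$ is attained exactly when $Z=\{s\}$ on that run, for some $s\le D$. For such a policy, \eqref{aux} equals
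\[
c_0+q\big[31(s-1)+c_1-c_0\big]+O(q^2),
\]
where $c_1$ is the value of $X_D$ on the run in which the only lost plain packet is the one in slot $s$.

On this second run, $s=\min Z$, the rest of $Z$ can be chosen freely, and $\tau$ is the second element of $Z$ (or $13$). By the choice of $H$ and $K$, the bracket is smallest exactly when $Z=Z_{st}$ and $(s,t)$ has the highest score among pairs with $s<t\le D$. The table gives $(1,4)$ for $D=4$ and $(2,3)$ for $D=3$, which proves the claim.

Fix such a $q\in(0,1)$. As there are finitely many policies, the claim survives every sufficiently small perturbation of their costs.

\textit{Step 2: Costs that depend on the ages.}
For large $M$, set $N=M+28$, $k=M+17$, $\beta=1/(M+1)$ and $\mathcal C=29K$. Let $\pi$ be the belief after $8$ encrypted packets, then $M$ plain packets, then $8$ encrypted packets. After these actions, Bob's age is $M$ or $M+1$ if his last reception was at time $16$ or $15$, respectively. Both events have positive probability. Write his age as $M+4-D$, and identify slot $t$ with time $M+16+t$.

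Suppose for now that, for $0\le l\le N$, $\beta\tr h^l(P^*)$ equals a constant plus
\[
\begin{split}
f(l)={}&\tfrac{32}M\mathbf 1\{l\ge2\}+\tfrac{64}M\mathbf 1\{l\ge9\}+31q\,\mathbf 1\{l\ge M\}\\
&+H\,\mathbf 1\{l\ge M+4\}+\tfrac{2^{M+7}K}M\mathbf 1\{l\ge M+20\}.
\end{split}
\]
Up to a constant, a slot with action $a$ and resulting ages $(i,j)$ costs $f(i)-Mf(j)+29Ka$.

In a slot $t<\tau$, Bob's age is $M+4-D+t\in[M+1,M+13]$. From slot $\tau$ on it is at most $11$. His total cost is therefore
\[
31q(\tau-1)+H\max(\tau-D,0)+O(1/M).
\]

Given the actions, Eve's age at time $n$ is at least $l$ with probability $2^{-\nu}$ if $l\le n$, where $\nu$ counts the plain packets among the last $l$. For $l>n$ the probability is $0$. In slot $t$ this probability is
\begin{itemize}
\item $2^{-z[t-1,t]}$ for $l=2$, and $2^{-z[t-8,t]}$ for $l=9$;
\item at most $2^{20-M}$ for $l=M$ and $l=M+4$;
\item $2^{-M-z[1,t]}\,\mathbf 1\{t\ge4\}$ for $l=M+20$.
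\end{itemize}
Eve's expected terms and the encryption costs thus add up to $-KL(Z)-G(Z)+O(M2^{-M})$. Hence the cost of every policy over the last twelve slots tends to \eqref{aux} as $M\to\infty$. Fix $M$ so large that the unique optimal first action is $0$ at age $M$ and $1$ at age $M+1$.

\textit{Step 3: A system with these costs.}
It now suffices to approximate the numbers $d_l=(f(l)-f(l-1))/\beta\ge0$, $1\le l\le N$, by the increments of $\tr h^l(P^*)$. After a small perturbation we may assume that every $d_l$ is positive. With $e_1,\ldots,e_N$ the standard basis of $\mathbb R^N$, let
\begin{gather*}
Ae_l=\sqrt{d_{l+1}/d_l}\;e_{l+1}\quad(l<N),\qquad Ae_N=0,\\
Q=2d_1e_1e_1',\quad C=I,\quad R=\operatorname{diag}(2d_1,\sigma,\ldots,\sigma).
\end{gather*}
For $\sigma>0$, $(A,\sqrt Q)$ is controllable, $(A,C)$ is observable and $R>0$. The matrices $P^*$ and $\bar P=h(P^*)$ are diagonal, with
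\begin{gather*}
\bar P_{11}=2d_1,\qquad \bar P_{l+1,l+1}=P^*_{ll}\,d_{l+1}/d_l,\\
1/P^*_{ll}=1/\bar P_{ll}+1/R_{ll}.
\end{gather*}
As $\sigma\to\infty$, these equations give $\bar P-P^*\to d_1e_1e_1'$. Therefore
\[
\begin{split}
&\tr h^l(P^*)-\tr h^{l-1}(P^*)\\
&\qquad=\tr\big(A^{l-1}(\bar P-P^*)(A')^{l-1}\big)\to d_l
\end{split}
\]
for $1\le l\le N$. A sufficiently large $\sigma$ gives the required instance. \hfill$\square$

\end{document}
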